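\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Proof}{\noindent\textbf{Proof.}\ }
\newcommand{\Endproof}{\quad$\Box$\medskip}


\begin{document}

\title{The sharp Sobolev bound on level functions in shape optimization
with Neumann boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In the method of functional variations, an admissible domain is the
negativity set of a level function $g$ with $|\nabla g|\ge m>0$ on the
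boundary. We ask in which norm the level functions have to be bounded for
the Neumann problem, with distributed and boundary observation, to have an
optimal shape. On the scale $W^{2,p}$ the answer is $p\ge2$, in every space
dimension. Existence follows from an extension of the compactness theorem of
Chenais, in which the uniform cone is replaced by a transversal vector field
bounded in $H^1$. From dimension three on, this allows cusps and infinitely
many holes or handles. In the plane, the optimal boundary consists of
finitely many periodic trajectories of the Hamiltonian system of $g$. For
each $p<2$, the state is discontinuous even for the strong convergence of
smooth level functions, and optimal shapes may fail to exist.

\vspace{3mm}
\textbf{Key Words:} shape optimization, Neumann boundary conditions, level
functions, transversal vector fields, existence, Hamiltonian systems

\vspace{2mm}
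\textbf{MSC 2020:} 49Q10; 49J45; 35J25; 46E35
\end{abstract}

\section{Introduction}

The existence theory in shape optimization rests on families of domains that
are compact and on which the state depends continuously on the geometry; see
the monographs of Pironneau \cite{Pi}, Bucur and Buttazzo \cite{BB}, Henrot
and Pierre \cite{HP}. For Neumann conditions such families are hard to find.
A thin perforated wall may leave behind a transmission condition (the
Neumann sieve \cite{Mu}), and a bound on the perimeter does not prevent this.

We study the model problem
\begin{eqnarray}
&&\min_{E\subset\Omega\subset D}\left\{\int_E J(x,y_\Omega)\,dx
+\int_{\partial\Omega}j(x,y_\Omega)\,d\sigma\right\},\label{1.1}\\
&&-\Delta y_\Omega+y_\Omega=f\ \hbox{ in }\Omega,\qquad
\frac{\partial y_\Omega}{\partial\nu}=0\ \hbox{ on }\partial\Omega,\label{1.2}
\end{eqnarray}
where $E\subset D\subset\R^N$ are given. For $N=2$, Murea and Tiba \cite{MT}
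generate the domains by level functions, $\Omega=\{g<0\}$, and describe their
boundaries by the periodic trajectories of the Hamiltonian system of $g$,
following \cite{T}. For error estimates and for existence, they impose
\begin{equation}\label{1.3}
|\nabla g|\ge m>0\quad\hbox{on }\{g=0\}.
\end{equation}
As $g$ may be multiplied by a large constant, (\ref{1.3}) gives no
compactness until $g$ is also bounded in some norm. Our question is how weak
this norm can be.

If the gradients are bounded and equicontinuous, the implicit function
theorem gives a uniform cone property and the theorem of Chenais \cite{Ch}
applies. On the Sobolev scale, this route requires a bound in $W^{2,p}$ with
$p>N$. It also bounds the number of holes, which is a drawback for a method
designed to vary the topology. In \cite[Corollary 3.1]{MT}, existence is
stated under a bound in $C^1$. The argument given there works under the $C^2$
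bound assumed just before that corollary, but we shall see that the $C^1$
bound alone does not suffice.

We prove that the threshold is $p=2$, whatever the dimension. A bound in
$H^2$ yields compactness, convergence of the states and of the boundary
observation, and an optimal set (Theorem \ref{t:exist}). For each $p<2$, a
bound in $W^{2,p}\cap C^1$ yields neither continuity of the state nor
existence (Theorem \ref{t:sharp}). The positive part comes from a statement
without level functions (Theorem \ref{t:stab}): the Neumann problem is stable
on the compact family of sets admitting a field $V$, bounded in $H^1$, with
$|V|\le1$ and $V\cdot\nu\ge\kappa>0$ on the boundary. This family contains
the class of Chenais. Continuous transversal fields are known to characterize
Lipschitz domains, Hofmann, Mitrea and Taylor \cite{HMT}; here $V$ may be
discontinuous.

Several other extensions of \cite{Ch} are available. In the plane, one can
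bound the number of holes, Chambolle and Doveri \cite{CD}, Bucur and Varchon
\cite{BV}. In any dimension, one can use a uniform segment property, Liu,
Neittaanm\"aki and Tiba \cite{LNT}, boundaries made of uniformly Lipschitz
pieces, Giacomini \cite{Gi}, Fornoni and Rondi \cite{FR}, or uniform domains
and their extension operators, Hinz, Rozanova-Pierrat and Teplyaev
\cite{HRT}. Some of these classes admit cracks or fractal boundaries, which
ours does not. On the other hand, for $N\ge3$ a set with an $H^2$ level
function may have infinitely many handles and no Sobolev extension operator,
so these results do not apply to it. Controls in $H^s$, $s\le2$, appear as
level functions in the work of Betz \cite{Be} on the approximation of
Dirichlet problems. We know of no earlier treatment of the question above.

Section 2 fixes the setting. Section 3 proves the density of smooth
functions and the stability theorem, and Section 4 deduces existence. In
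Section 5 we return to the plane and to the Hamiltonian system. The
counterexample for $p<2$ and some admissible geometries are in Section 6.

\section{Problem formulation and preliminaries}

Let $N\ge2$, let $D\subset\R^N$ be a bounded Lipschitz domain and let
$E\subset D_0\subset\subset D$ be subdomains. We assume that $f\in L^2(D)$,
that $J$ is a Carath\'eodory function on $E\times\R$, that $j$ is lower
semicontinuous on $\overline D\times\R$, and that $J,j$ are bounded from
below.

Functions in $H^2$ may be discontinuous if $N\ge4$. We therefore work with
bounded sets of finite perimeter, identified up to null sets, and refer to
\cite[Ch.~3]{AFP} for the properties of $BV$ functions. For such a set
$\Omega$, we denote by $\partial^*\Omega$ the reduced boundary, by $\nu$ the
outer normal and by $\sigma=\sigma_\Omega$ the restriction of $\Hm^{N-1}$ to
$\partial^*\Omega$. A function in $W^{1,1}_{loc}$ has Lebesgue points
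$\Hm^{N-1}$-a.e., and we always use its Lebesgue values. For $u\in BV(\R^N)$,
$\mathcal Du$ is the distributional gradient and $\nabla u$ is the density of
its absolutely continuous part. Recall that $\nabla u=\nabla v$ a.e. on
$\{u=v\}$.

Let $X(\Omega)$ be the space of bounded functions $u\in BV(\R^N)$ that vanish
outside $\Omega$, with $\nabla u\in L^2$ and with the singular part of
$\mathcal Du$ concentrated on $\partial^*\Omega$. Writing $u$ also for the
inner trace, we have \cite[Theorem 3.77]{AFP}
\begin{equation}\label{2.1}
\mathcal Du=\nabla u\,dx-u\,\nu\,\sigma .
\end{equation}
By the chain rule, $X(\Omega)$ is stable under truncation. It also contains
$\psi(\cdot,u)\chi_\Omega$, with trace $\psi(\cdot,u)$, whenever $\psi\in C^1$
and $u\in X(\Omega)$. If $W\in H^1(\R^N)^N$ is bounded, we test (\ref{2.1})
with the mollifications of $W$ and obtain
\begin{equation}\label{2.2}
\int u\,W\cdot\nu\,d\sigma=\int_\Omega(W\cdot\nabla u+u\dv W)\,dx,
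\qquad u\in X(\Omega).
\end{equation}

\begin{lemma}\label{l:closed}
Assume that $\chi_{\Omega_n}\to\chi_\Omega$ in $L^1$ and that, for some $c>0$,
$$
\limsup_n\int\varphi\,d\sigma_{\Omega_n}\le c\int\varphi\,d\sigma_\Omega,
\qquad 0\le\varphi\in C_c(\R^N).
$$
If $u_n\in X(\Omega_n)$, $|u_n|\le k$ and
$(u_n,\nabla u_n)\rightharpoonup(u,G)$ in $L^2$, then $u\in X(\Omega)$ and
$\nabla u=G$.
\end{lemma}

\Proof Clearly $|u|\le k\chi_\Omega$. For a test field $W$, (\ref{2.2}) gives
in the limit $|\int(W\cdot G+u\dv W)\,dx|\le ck\int|W|\,d\sigma_\Omega$. Thus
$\mathcal Du-G\,dx$ is a measure dominated by $ck\,\sigma_\Omega$.\Endproof

Let $H(\Omega)$ be the closure of $\{(u,\nabla u);\ u\in X(\Omega)\}$ in
$L^2(\R^N)^{1+N}$. We denote its elements simply by $u$. The state
$y_\Omega\in H(\Omega)$ is defined by
\begin{equation}\label{2.3}
\int_\Omega(\nabla y_\Omega\cdot\nabla v+y_\Omega v)\,dx=\int_\Omega fv\,dx,
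\qquad\forall v\in H(\Omega).
\end{equation}
It depends linearly on $f$, and
$\|y_\Omega\|_{H(\Omega)}\le\|f\|_{L^2(\Omega)}$. If $|f|\le k$, then
$y_\Omega\in X(\Omega)$ and $|y_\Omega|\le k$. Indeed, $y_\Omega$ minimizes
$\int_\Omega(|\nabla u|^2+(u-f)^2)\,dx$, a minimizing sequence in $X(\Omega)$
remains minimizing after truncation at $\pm k$, and Lemma \ref{l:closed}
applies.

We call a set of finite perimeter \emph{classical} if it is open and
$\Hm^{N-1}(\partial\Omega\setminus\partial^*\Omega)=0$. In this case
$X(\Omega)$ consists of the extensions by zero of the functions in
$H^1(\Omega)\cap L^\infty(\Omega)$, by \cite[Proposition 4.4]{AFP}. Hence
$H(\Omega)=H^1(\Omega)$ and $y_\Omega$ is the usual weak solution of
(\ref{1.2}).

For $0<\kappa\le1$, a field $V\in H^1(\R^N)^N$ is called
\emph{$\kappa$-transversal} to $\Omega$ if
$$
|V|\le1\ \hbox{ in }\R^N,\qquad V\cdot\nu\ge\kappa\quad\sigma\hbox{-a.e.}
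$$
For $\kappa=1$, this means that $V$ extends the normal. Applying (\ref{2.2})
to $|u|$ and $V$, we get
\begin{equation}\label{2.4}
\kappa\int|u|\,d\sigma\le C_N\|V\|_{H^1}\|u\|_{H(\Omega)},
\end{equation}
so the trace extends to a bounded operator $H(\Omega)\to L^1(\sigma)$.

Given $1\le p\le\infty$ and $m,M>0$, the admissible family
$\mathcal A_p(m,M)$ consists of the pairs $(\Omega,g)$ such that $\Omega$ has
finite perimeter, $E\subset\Omega\subset D_0$, $\|g\|_{W^{2,p}(D)}\le M$ and
\begin{equation}\label{2.5}
g\le0\ \hbox{ a.e. in }\Omega,\qquad g\ge0\ \hbox{ a.e. in }D\setminus\Omega,
\qquad|\nabla g|\ge m\quad\sigma\hbox{-a.e.}
\end{equation}
The inclusion $\Omega\subset D_0$ is a closed substitute for the condition
$g>0$ on $\partial D$ of \cite{MT}. Convergence of pairs means convergence of
$\chi_\Omega$ and of $g$ in $L^1(D)$. The problem is to minimize, on
$\mathcal A_p(m,M)$, the cost
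$$
F(\Omega)=\int_EJ(x,y_\Omega)\,dx+\int j(x,y_\Omega)\,d\sigma_\Omega .
$$
For $p<2$ we shall only use bounded $f$, so the trace of the state exists.
For $p\ge2$ it exists by (\ref{2.4}) and the next result. Fix
$\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$ and $\zeta=1$ near
$\overline{D_0}$.

\begin{proposition}\label{p:normal}
Let $p\ge2$ and $(\Omega,g)\in\mathcal A_p(m,M)$.

i) We have $\nabla g=|\nabla g|\nu$ $\sigma$-a.e. The field
$V_g=\zeta\,\nabla g/\max(m,|\nabla g|)$ is $1$-transversal to $\Omega$, and
its $H^1$ norm is bounded uniformly on $\mathcal A_p(m,M)$.

ii) If $g$ is continuous and
\begin{equation}\label{2.6}
|g|+|\nabla g|\ge m\quad\hbox{a.e. in }D,
\end{equation}
then $\Omega=\{g<0\}$ and this set is classical.
\end{proposition}

\Proof Let $x$ be a Lebesgue point of $\nabla g$, with value $a$. On the unit
ball, put $g_r(z)=g(x+rz)/r$ and let $c_r$ be its mean. By the Poincar\'e
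inequality, $g_r-c_r\to a\cdot z$ in $L^1$ as $r\to0$.

i) If $x\in\partial^*\Omega$, the sets $(\Omega-x)/r$ converge locally in
measure to $\{z\cdot\nu<0\}$. The sign conditions in (\ref{2.5}) force $c_r$
to remain bounded. For a cluster value $c$, the function $c+a\cdot z$ is
nonpositive on this half of the ball and nonnegative on the other half.
Therefore $a=|a|\nu$. The $H^1$ bound holds because
$a\mapsto a/\max(m,|a|)$ is Lipschitz.

ii) The set $\{g=0\}$ is null, since $\nabla g=0$ a.e. on it. Thus
$\Omega=\{g<0\}$. If $x$ is as above and $g(x)=0$, then $|a|\ge m$ by
(\ref{2.6}). The derivative of $r\mapsto rc_r$ is the mean of
$(\nabla g(x+rz)-a)\cdot z$, which tends to zero, so $c_r\to0$. Hence $\Omega$
has density $1/2$ at $\Hm^{N-1}$-a.e. point of $\partial\Omega$. By Federer's
theorem \cite[Theorem 3.61]{AFP}, $\Hm^{N-1}$-almost all such points belong
to $\partial^*\Omega$.\Endproof

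\section{Approximation and stability}

With no extension operator at hand, the main task is to show that the test
functions in (\ref{2.3}) can be approximated by functions defined in the
whole space. We obtain this from a pointwise inequality of the type used by
Haj{\l}asz \cite{Ha}. The idea is that most rays leaving a point $x\in\Omega$
in a direction close to $-V(x)$ stay in $\Omega$, since they can exit only
where $V$ differs from $V(x)$.

Let $\mathcal M$ be the Hardy--Littlewood maximal operator, which is bounded
in $L^2(\R^N)$. We recall the standard inequalities, valid at Lebesgue points
$x,x'$ of $V\in H^1$ (see \cite{Ha}):
\begin{eqnarray}
&&\int_{B_r(x)}|V-V(x)|\,dz\le Cr^{N+1}\mathcal M|\nabla V|(x),\label{3.1}\\
&&|V(x)-V(x')|\le C|x-x'|\left(\mathcal M|\nabla V|(x)
+\mathcal M|\nabla V|(x')\right).\label{3.2}
\end{eqnarray}

\begin{proposition}\label{p:point}
Let $V$ be $\kappa$-transversal to $\Omega$, let $u\in X(\Omega)$ with
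$0\le u\le1$, and put $h=\mathcal M(|\nabla u|+|\nabla V|)$. There is a set
$\Omega'$ of full measure in $\Omega$ such that
\begin{equation}\label{3.3}
|u(x)-u(x')|\le C(N,\kappa)\,|x-x'|\,(h(x)+h(x')),\qquad x,x'\in\Omega'.
\end{equation}
\end{proposition}

\Proof Let $\Omega'$ consist of the density points of $\Omega$ that are
Lebesgue points of $u$ and $V$. Fix $x\in\Omega'$, put $e=V(x)$ and consider
the measure
$$
\mu=2|\nabla u|\,dz+|V-e|\,\sigma .
$$
Take a cutoff $0\le\eta\le1$, equal to $1$ on $B_r(x)$ and supported in
$B_{2r}(x)$, with $|\nabla\eta|\le2/r$. Formula (\ref{2.2}), for the function
$\chi_\Omega$ and the field $\eta|V-e|V$, gives
$$
\kappa\int_{B_r(x)}|V-e|\,d\sigma\le
C\int_{B_{2r}(x)}\left(|\nabla V|+\frac{|V-e|}{r}\right)dz .
$$
By (\ref{3.1}), we infer that
\begin{equation}\label{3.4}
\mu(B_r(x))\le Cr^Nh(x),\qquad\forall r>0.
\end{equation}
The mollifications $\mu_\varepsilon$ satisfy (\ref{3.4}) too, with a constant
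independent of $\varepsilon$. For $r\ge\varepsilon$ we use
$\mu_\varepsilon(B_r(x))\le\mu(B_{2r}(x))$. For $r<\varepsilon$, the density
of $\mu_\varepsilon$ on $B_r(x)$ is at most
$C\varepsilon^{-N}\mu(B_{2\varepsilon}(x))$.

Let $w$ be one of the functions $w_1=u$, $w_2=\chi_\Omega-u$. Then
$w\in X(\Omega)$, $0\le w\le1$ and $|\nabla w|=|\nabla u|$. For
$\xi\in B_\kappa(e)$ we have $|\xi|\le2$ and
$$
-\xi\cdot\nu\le-V\cdot\nu+|V-e|+|e-\xi|\le|V-e|\qquad\sigma\hbox{-a.e.}
$$
So (\ref{2.1}) yields the one-sided bound $\xi\cdot\mathcal Dw\le\mu$. We
mollify it and integrate along a segment:
$$
\left(w_\varepsilon(x)-w_\varepsilon(x-t\xi)\right)_+
\le\int_0^t\mu_\varepsilon(x-s\xi)\,ds,\qquad t>0.
$$
The integral of the right-hand side over $\xi\in B_\kappa(e)$ is at most
$\int_0^ts^{-N}\mu_\varepsilon(B_{2s}(x))\,ds\le Cth(x)$. Setting $z=x-t\xi$
and letting $\varepsilon\to0$, we get
\begin{equation}\label{3.5}
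\int_{B_{\kappa t}(x-tV(x))}(w(x)-w(z))_+\,dz\le Ct^{N+1}h(x).
\end{equation}

Now take distinct points $x,x'\in\Omega'$. If $|V(x)-V(x')|>\kappa/4$, then
(\ref{3.3}) follows from (\ref{3.2}), because $|u(x)-u(x')|\le1$. Otherwise,
put $t=4|x-x'|/\kappa$. The centers $x-tV(x)$ and $x'-tV(x')$ are at distance
at most $\kappa t/2$, so the two corresponding balls in (\ref{3.5}) contain a
common ball $B$ of radius $\kappa t/2$. As $w_1+w_2\le1$ in the whole space,
for a.e. $z\in B$ we have
$$
u(x)-u(x')=w_1(x)+w_2(x')-1\le(w_1(x)-w_1(z))_++(w_2(x')-w_2(z))_+ .
$$
We average over $B$ and apply (\ref{3.5}) at both points. Exchanging $x$ and
$x'$ gives (\ref{3.3}).\Endproof

\begin{corollary}\label{c:dense}
If $\Omega$ has a transversal field, the functions $\varphi\chi_\Omega$,
$\varphi\in C_c^\infty(\R^N)$, are dense in $H(\Omega)$.
\end{corollary}

\Proof We use the usual Lipschitz truncation, as in \cite{Ha}. It is enough
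to approximate $u\in X(\Omega)$ with $0\le u\le1$. By (\ref{3.3}), $u$ is
$2Cs$-Lipschitz on $\Omega'\cap\{h\le s\}$. Let $u_s:\R^N\to[0,1]$ be an
extension with the same Lipschitz constant. Then $\nabla u_s=\nabla u$ a.e.
on that set and, for $s\ge1$,
$$
\int_\Omega\left(|u_s-u|^2+|\nabla u_s-\nabla u|^2\right)dx
\le C\int_{\{h>s\}}h^2\,dx .
$$
This tends to zero as $s\to\infty$, since $h\in L^2$. It remains to mollify
$u_s$ and to cut it off far from $\Omega$.\Endproof

The condition $h\in L^2$ is the reason why the exponent $2$, and not the
dimension, governs the problem.

\begin{theorem}\label{t:stab}
Let $\Omega_n\subset D$ be sets of finite perimeter with $\kappa$-transversal
fields $V_n$, bounded in $H^1(\R^N)^N$. On a subsequence,
$\chi_{\Omega_n}\to\chi_\Omega$ in $L^1$ and $V_n\rightharpoonup V$ in $H^1$.
On any such subsequence:

i) $\Omega$ has finite perimeter and $V$ is $\kappa$-transversal to $\Omega$;

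ii) for every $f\in L^2(D)$, $y_{\Omega_n}\to y_\Omega$ and
$\nabla y_{\Omega_n}\to\nabla y_\Omega$ strongly in $L^2(\R^N)$;

iii) if $\kappa=1$, then $\sigma_{\Omega_n}\to\sigma_\Omega$ weakly as
measures.
\end{theorem}

\Proof Write $\sigma_n$, $\nu_n$, $y_n$ for the objects associated to
$\Omega_n$. The perimeters are bounded, by (\ref{2.4}) with
$u=\chi_{\Omega_n}$. This gives the subsequence, and $\Omega$ has finite
perimeter. For $\varphi\in C_c^1(\R^N)$,
$$
\int\varphi\,V_n\cdot\nu_n\,d\sigma_n=\int_{\Omega_n}\dv(\varphi V_n)\,dx
\to\int_\Omega\dv(\varphi V)\,dx=\int\varphi\,V\cdot\nu\,d\sigma .
$$
The convergence of the boundary integrals extends to $\varphi\in C_c(\R^N)$.
For $\varphi\ge0$, the lower semicontinuity of the total variation then gives
\begin{equation}\label{3.6}
\kappa\!\int\!\varphi\,d\sigma\le\kappa\liminf_n\!\int\!\varphi\,d\sigma_n
\le\kappa\limsup_n\!\int\!\varphi\,d\sigma_n
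\le\int\!\varphi\,V\cdot\nu\,d\sigma\le\int\!\varphi\,d\sigma .
\end{equation}
This proves i) and iii).

Assume first that $|f|\le k$. Then $y_n\in X(\Omega_n)$, $|y_n|\le k$, and
$(y_n,\nabla y_n)$ is bounded in $L^2$. By (\ref{3.6}) and Lemma
\ref{l:closed}, each weak cluster point has the form $(y,\nabla y)$ with
$y\in X(\Omega)$. We take $v=\varphi\chi_{\Omega_n}$,
$\varphi\in C_c^\infty(\R^N)$, in the equation of $y_n$ and pass to the limit.
By Corollary \ref{c:dense}, $y=y_\Omega$. The convergence is strong, because
$$
\|y_n\|_{H(\Omega_n)}^2=\int fy_n\,dx\to\int fy_\Omega\,dx
=\|y_\Omega\|^2_{H(\Omega)} .
$$
All the solution operators are linear contractions, so ii) extends to
$f\in L^2(D)$ by density.\Endproof

\begin{remark}
Domains with a uniform cone property have uniformly Lipschitz transversal
fields, with a common $\kappa$: one glues the axes of the cones by a partition
of unity. They are therefore covered by Theorem \ref{t:stab}.
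\end{remark}

\section{Existence}

When $V$ extends the normal, formula (\ref{2.2}) turns the boundary
observation into a volume integral, in which we can pass to the limit.

\begin{proposition}\label{p:cost}
In the situation of Theorem \ref{t:stab}, assume that $\kappa=1$ and
$E\subset\Omega_n$. Then $F(\Omega)\le\liminf_nF(\Omega_n)$. If $f$ is bounded
and $J,j$ are continuous on $\overline E\times\R$ and $\overline D\times\R$,
then $F(\Omega_n)\to F(\Omega)$.
\end{proposition}

\Proof We claim that, for every bounded Lipschitz function $\psi$ on
$\R^{N+1}$,
\begin{equation}\label{4.1}
\int\psi(x,y_n)\,d\sigma_n\to\int\psi(x,y_\Omega)\,d\sigma .
\end{equation}
As the perimeters are bounded, we may assume $\psi$ smooth, by uniform
approximation. By (\ref{2.4}), both sides are Lipschitz in $f\in L^2(D)$,
uniformly in $n$, so we may also assume $f$ bounded. Put
$u_n=\psi(\cdot,y_n)\chi_{\Omega_n}$ and $u=\psi(\cdot,y_\Omega)\chi_\Omega$.
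Theorem \ref{t:stab} and the chain rule show that
$(u_n,\nabla u_n)\to(u,\nabla u)$ strongly in $L^2$. Since
$V_n\cdot\nu_n=1$ and $V\cdot\nu=1$,
$$
\int u_n\,d\sigma_n=\int(V_n\cdot\nabla u_n+u_n\dv V_n)\,dx
\to\int(V\cdot\nabla u+u\dv V)\,dx=\int u\,d\sigma,
$$
which is (\ref{4.1}).

The function $j$ is an increasing limit of bounded Lipschitz functions, so
the boundary term is lower semicontinuous. The distributed term is lower
semicontinuous by Fatou's lemma. Under the additional assumptions the states
are uniformly bounded, and the same argument applies to $-J$ and
$-j$.\Endproof

\begin{theorem}\label{t:exist}
Let $N\ge2$ and $2\le p\le\infty$. The family $\mathcal A_p(m,M)$ is compact,
the map $(\Omega,g)\mapsto(y_\Omega,\nabla y_\Omega)\in L^2(\R^N)^{1+N}$ is
continuous on it, and $F$ attains its minimum on every nonempty closed
subfamily.
\end{theorem}

\Proof Let $(\Omega_n,g_n)\in\mathcal A_p(m,M)$. On a subsequence, $g_n\to g$
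weakly in $H^2(D)$ and strongly in $H^1(D)$, with $\|g\|_{W^{2,p}}\le M$.
Thus $V_{g_n}\to V_g$ in $L^2$ and weakly in $H^1$. By Proposition
\ref{p:normal}, Theorem \ref{t:stab} applies with $\kappa=1$ and gives a limit
set $\Omega$. The inclusions $E\subset\Omega\subset D_0$ and the sign
conditions pass to the limit. Moreover, $V_g\cdot\nu=1$ $\sigma$-a.e., which
forces $|V_g|=1$, that is, $|\nabla g|\ge m$ $\sigma$-a.e. Hence
$(\Omega,g)\in\mathcal A_p(m,M)$. The other statements follow from Theorem
\ref{t:stab} and Proposition \ref{p:cost}.\Endproof

\begin{corollary}
Let $N\le3$. If some pair in $\mathcal A_2(m,M)$ satisfies (\ref{2.6}), then
$F$ has a minimizer among these pairs. The optimal set is open and its state
is the usual weak solution of (\ref{1.2}).
\end{corollary}

\Proof Condition (\ref{2.6}) is preserved by strong convergence in $H^1(D)$.
As $H^2(D)\subset C(\overline D)$, Proposition \ref{p:normal} ii)
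applies.\Endproof

\begin{remark}
For bounded $f$ and continuous $J,j$, the cost is continuous. Its infimum
over any family of smooth pairs in $\mathcal A_2(m,M)$ is then its minimum over
the closure of that family. For $N\ge3$, we do not claim in general that the
optimal set is open or connected.
\end{remark}

\section{The planar Hamiltonian system}

Here $N=2$. In \cite{MT}, the cost is computed on the component of $\Omega$
that contains $E$, and the boundary is described by the system
\begin{equation}\label{5.1}
z_1'=-\partial_2g(z),\qquad z_2'=\partial_1g(z).
\end{equation}
We show that both features survive for $g\in H^2$, although the right-hand
side of (\ref{5.1}) may be discontinuous and unbounded. The next statement is
close to the regularity theory for sets with variational mean curvature in
$L^2$, Ambrosio and Paolini \cite{AP}. We give a direct proof.

\begin{proposition}\label{p:curves}
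If $\Omega\subset D\subset\R^2$ has a $1$-transversal field $V$, then $\Omega$
is equivalent to a classical set, bounded by at most
$\frac1{4\pi}\int(\dv V)^2dx$ disjoint rectifiable Jordan curves.
\end{proposition}

\Proof By the decomposition theorem in \cite[Corollary 1]{ACMM}, there are at
most countably many rectifiable Jordan curves $\Gamma_i$, with interiors
$A_i$, and signs $s_i=\pm1$ such that $\chi_\Omega=\sum s_i\chi_{A_i}$ and
$\sigma_\Omega=\sum\sigma_{A_i}$. Here $\sigma_{A_i}$ is the length measure on
$\Gamma_i$. In particular, $\nu=s_i\nu_{A_i}$ a.e. on $\Gamma_i$. The
isoperimetric inequality and (\ref{2.2}) give
\begin{equation}\label{5.2}
4\pi|A_i|\le\Hm^1(\Gamma_i)^2=\left(\int_{A_i}\dv V\,dx\right)^2
\le|A_i|\int_{A_i}(\dv V)^2dx .
\end{equation}
If there were infinitely many curves, then $|A_i|\to0$, as the total length is
finite. This contradicts (\ref{5.2}).

If two curves meet at $x$, then $\sigma(B_r(x))\ge4r$ for small $r$. On the
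other hand, for a cutoff $\varphi\ge0$ we have $\int_{\R^2}\dv(\varphi V)=0$,
hence
$$
2\int\varphi\,d\sigma=\int(2\chi_\Omega-1)\dv(\varphi V)\,dz
\le\int(|\nabla\varphi|+\varphi|\dv V|)\,dz .
$$
Letting radial cutoffs increase to $\chi_{B_r(x)}$, we find
$\sigma(B_r(x))\le\pi r+o(r)$. As $\pi<4$, the curves are disjoint.

If their number is $n$, the complement of their union has $n$ bounded
components. The set $\Omega$ is a union of such components and lies on exactly
one side of each curve, so it is classical. On the boundary of each component,
$V$ equals either the outer normal a.e. or the inner normal a.e. Thus
(\ref{5.2}) holds for each of these $n$ disjoint sets, and the bound on $n$
follows.\Endproof

\begin{theorem}\label{t:plane}
Let $N=2$. For $(\Omega,g)\in\mathcal A_2(m,M)$, let $\omega$ be the component
of $\Omega$ containing $E$.

i) Each curve of $\partial\Omega$ is the trajectory of an absolutely
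continuous periodic solution of (\ref{5.1}). The sum of the periods is
$\int|\nabla g|^{-1}d\sigma$, and it is continuous on $\mathcal A_2(m,M)$.

ii) The cost $F(\omega)$ attains its minimum on every nonempty closed
subfamily of $\mathcal A_2(m,M)$.
\end{theorem}

\Proof i) Let $\gamma$ be the periodic arclength parametrization of a boundary
curve, oriented so that $\gamma'=(-\nu_2,\nu_1)$ a.e. The function
$\tau(s)=\int_0^s|\nabla g(\gamma)|^{-1}$ is Lipschitz and has a positive
derivative a.e., so its inverse is absolutely continuous. Since
$\nabla g=|\nabla g|\nu$, the curve $z=\gamma\circ\tau^{-1}$ solves
(\ref{5.1}) a.e., and the formula for the periods follows. Their sum equals
$\int_\Omega\dv W_g\,dx$, where $W_g=V_g/\max(m,|\nabla g|)$. Along a
convergent sequence of pairs, $W_{g_n}\rightharpoonup W_g$ in $H^1$, which
gives the continuity.

ii) Let $(\Omega_n,g_n)\to(\Omega,g)$ be a minimizing sequence. The field
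$V_{g_n}$ is also $1$-transversal to $\omega_n$. By Theorem \ref{t:stab}, on a
subsequence $\omega_n$ tends to a set $\omega'$ with
$E\subset\omega'\subset\Omega$ and $\sigma_{\omega'}\le\sigma_\Omega$. So
$\omega'$ is a union of components of $\Omega$. In view of Proposition
\ref{p:cost}, it suffices to show that there is only one.

Suppose not. The components have disjoint closures, so for small $r$ those
different from $\omega$ are at distance more than $3r$ from $\omega$. For the
compact set $S=\{r\le\dist(\cdot,\omega)\le3r\}$, we then have
$|\omega_n\cap S|\to0$ and $\sigma_{\omega_n}(S)\to0$. For large $n$, the
connected set $\omega_n$ meets both $\omega$ and another component, so it
contains a point $x_n$ at distance $2r$ from $\omega$. Each circle
$\partial B_t(x_n)$, $0<t<r$, lies in $S$ and meets $\omega_n$. The radii for
which it also meets $\partial\omega_n$ form a set of measure at most
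$\sigma_{\omega_n}(S)$. All the other circles lie in $\omega_n$. This gives
$|\omega_n\cap S|\ge\pi r^2-o(1)$, a contradiction.\Endproof

\section{Sharpness and examples}

For $p<2$, a wall can be pinched along a Cantor set that is small enough for
the $W^{2,p}$ norm to stay finite, and large enough to carry a flux. The use
of cones over a Cantor set and of a separating functional is adapted from
examples of the Lavrentiev phenomenon, Fonseca, Mal\'y and Mingione
\cite{FMM}, Balci, Diening and Surnachev \cite{BDS}.

\begin{theorem}\label{t:sharp}
Let $N\ge2$, $1\le p<2$, $D=B_8(0)$ and $D_0=B_7(0)$. There are a ball $E$,
constants $m,M$, a bounded $f$, continuous functions $J\ge0$ and
$j=j(x)\ge0$, and two sequences $(\Omega_n,g_n)$,
$(\widetilde\Omega_n,\widetilde g_n)$ in $\mathcal A_p(m,M)$ with the
following properties.

i) The sets are connected. The level functions are of class $C^\infty$, are
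bounded in $C^1(\overline D)$ and satisfy (\ref{1.3}).

ii) The sequences $g_n$ and $\widetilde g_n$ have the same strong limit in
$W^{2,p}(D)$, but the two sequences of states have different limits in
$L^2(E)$.

iii) $F(\widetilde\Omega_n)\to0$, while $F(\Omega)>0$ for every set of finite
perimeter with $E\subset\Omega\subset D$. In particular, $F$ has no minimizer
in $\mathcal A_p(m,M)$.
\end{theorem}

\Proof \emph{Step 1: the Cantor set.} Write $x=(x',x_N)$. Choose
$$
N-2<\alpha<N-p,\qquad\lambda=2^{-(N-1)/\alpha}<\frac12,\qquad
\ell_n=\lambda^n,\quad\ell_\infty=0 .
$$
Start from the cube $Q=[0,1/N]^{N-1}\times\{0\}$, of diameter at most $1/2$,
and repeatedly keep the $2^{N-1}$ corner cubes of ratio $\lambda$. Let $K$ be
the limit set. At step $n$ there are $\ell_n^{-\alpha}$ cubes $c+\ell_nQ$,
with $c$ in a finite set $K_n\subset K$. Their mutual distances are at least
$\beta\ell_n$, where $\beta=(\lambda^{-1}-2)/N$. We have $\Hm^{N-1}(K)=0$, and
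the natural probability measure $\mu$ on $K$ satisfies
$\mu(B_r(x))\le Cr^\alpha$. For $d=\dist(\cdot,K)$ we have
$|\{d\le2\ell_n\}|\le C\ell_n^{N-\alpha}$. Since $\alpha<N-p$, it follows that
\begin{equation}\label{6.1}
1/d\in L^p(D).
\end{equation}

Take $\eta_k\in C_c^\infty(\{d<2\ell_k\})$ with $0\le\eta_k\le1$, $\eta_k=1$
on $\{d\le\ell_k\}$ and $|\nabla^i\eta_k|\le C\ell_k^{-i}$ for $i=1,2$. Put
$$
\delta_n=1-\sum_{0\le k<n}(\ell_k-\ell_{k+1})\eta_k,\qquad0\le n\le\infty .
$$
Then $\delta_n\ge\ell_n$, with equality on $\{d\le\ell_n\}$. Also
$\delta_n=\delta_\infty$ on $\{d\ge2\ell_n\}$ and $\delta_n=1$ on
$\{d\ge2\}$. The shells $\{\ell_k\le d\le2\ell_k\}$ are disjoint, and
$\delta_n\ge\ell_{k+1}$ on $\{d\ge2\ell_{k+1}\}$. Therefore, uniformly in $n$,
\begin{equation}\label{6.2}
|\nabla\delta_n|\le C_1,\qquad|\nabla^2\delta_n|\le\frac Cd,\qquad
\frac\lambda2\min(d,1)\le\delta_n\le\ell_n+C_1d .
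\end{equation}

\emph{Step 2: the level functions.} Let $\theta=\min(\beta,1)/8$ and
$b(z)=b_1(z')b_2(z_N)$, where $b_1,b_2$ are smooth with values in $[0,1]$. We
take $b_1=1$ within distance $\theta$ of $Q$ and $b_1=0$ beyond distance
$2\theta$; similarly, $b_2=1$ on $[-\theta,\theta]$ and $b_2=0$ outside
$[-2\theta,2\theta]$. By Sard's theorem, we can fix
$0<\varepsilon<\frac14\min(\theta,1/C_1)$ such that $\varepsilon^2$ is a
regular value of $z_N^2+b(z)$.

Choose a smooth convex function $\psi(x')\ge0$, zero for $|x'|\le3$ and larger
than $1$ for $|x'|\ge4$. Let $g_0$ be a smooth function equal to
$\varepsilon^2-x_N^2-\psi(x')$ for $|x|\le5$, equal to $|x|-6$ for
$|x|\ge11/2$, and negative in between. Zero is a regular value of $g_0$. The
set $\Omega_0=\{g_0<0\}$ is a ball with a convex plate removed, so it is
connected. Fix a ball $E\subset\subset\Omega_0$.

The cylinder $Z=\{|x'|<3,\ |x_N|<3\}$ contains $\{d\le2\}$. For $n\le\infty$,
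define
$$
g_n=\varepsilon^2\delta_n-\frac{x_N^2}{\delta_n}\ \hbox{ in }Z,\qquad
g_n=g_0\ \hbox{ outside }Z,
$$
with $g_\infty=0$ on $K$. For $1\le n<\infty$, define
$$
\widetilde g_n(x)=g_n(x)-\ell_n\sum_{c\in K_n}b\left(\frac{x-c}{\ell_n}\right).
$$
Let $\Omega_n=\{g_n<0\}$ and $\widetilde\Omega_n=\{\widetilde g_n<0\}$. These
sets contain $\Omega_0$, and $\Omega_n$ increases to $\Omega_\infty$. The
plate is thinned near $K$ in $\Omega_n$, and pierced there in
$\widetilde\Omega_n$. The terms of the last sum have disjoint supports,
contained in $\{d<\ell_n\}$. Near each support,
\begin{equation}\label{6.3}
\widetilde g_n=\ell_n\left(\varepsilon^2-z_N^2-b(z)\right),\qquad
z=(x-c)/\ell_n .
\end{equation}

In $Z$ we have $|x_N|\le\min(d,3)\le C\delta_n$ and
$$
\nabla g_n=\left(\varepsilon^2+\frac{x_N^2}{\delta_n^2}\right)\nabla\delta_n
-\frac{2x_N}{\delta_n}\,e_N .
$$
By (\ref{6.2}) and (\ref{6.3}), the gradients of $g_n$ and $\widetilde g_n$
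are bounded by $C$ in $D$, and their Hessians by $C/d$. Both functions equal
$g_\infty$ on $\{d\ge2\ell_n\}$. So, by (\ref{6.1}), both converge to
$g_\infty$ in $W^{2,p}(D)$. At a zero of $g_n$ in $Z$ (outside $K$ if
$n=\infty$) we have $|x_N|=\varepsilon\delta_n$, hence
$|\partial_Ng_n|\ge2\varepsilon-2\varepsilon^2C_1\ge\varepsilon$. Together
with (\ref{6.3}) and the choice of $\varepsilon$, this proves (\ref{1.3}) for
both sequences, with $m$ independent of $n$.

The function $|x_N|-\varepsilon\delta_n$ increases when $x$ moves vertically
away from $\{x_N=0\}$. Thus each point of $\Omega_n\cap Z$ is joined to
$\Omega_0$ by a vertical segment in $\Omega_n$, and $\Omega_n$ is connected
for all $n\le\infty$. So is $\widetilde\Omega_n$, by (\ref{6.3}), since $b$
does not depend on $z_N$ for $|z_N|\le\theta$. This proves i).

Let $\Gamma=\{g_\infty=0\}$. In $Z$, it is the union of two Lipschitz graphs
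over the variable $x'$, which meet exactly on $K$. Outside $K$, it is a
regular level set of a smooth function. Hence $\Omega_\infty$ is classical,
with boundary $\Gamma$.

\emph{Step 3: the jump across $K$.} For $\xi'\in\R^{N-1}$ write $\xi=(\xi',1)$,
and consider the compact set
$$
S=\{a+t\xi;\ a\in K,\ |\xi'|\le1,\ |t|\le1\}\subset Z .
$$
On $S$ we have $d\le2|x_N|$, so
$\varepsilon\delta_n\le\varepsilon\ell_n+|x_N|/2$ by (\ref{6.2}). Therefore
$g_n<0$ on $S\cap\{|x_N|>2\varepsilon\ell_n\}$. On the rest of $S$ we have
$d\le\theta\ell_n$ and, for finite $n$, (\ref{6.3}) holds with $b(z)=1$. We
conclude that
$$
S\subset\widetilde\Omega_n,\qquad S\setminus K\subset\Omega_\infty .
$$
Define
$$
L(u)=\int_K\int_{|\xi'|<1}\int_{-1}^1
\left[(1-t^2)\,\xi\cdot\nabla u(a+t\xi)-2t\,u(a+t\xi)\right]dt\,d\xi'\,d\mu(a).
$$
The image of $dt\,d\xi'd\mu(a)$ under $(t,\xi',a)\mapsto a+t\xi$ is carried by
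$S$ and has the density
$$
\rho(x)=|x_N|^{1-N}\mu(\{a;\ |a'-x'|<|x_N|\})\le C|x_N|^{\alpha+1-N},
\qquad0<|x_N|<1 .
$$
The integral $\int\rho(x',x_N)\,dx'$ is a constant. Hence
$\int\rho^2dx\le C\int_0^1t^{\alpha+1-N}dt$, which is finite because
$\alpha>N-2$. So $L$ is a bounded linear functional of
$(u,\nabla u)\in L^2(S)^{1+N}$.

If $u$ is smooth near $S$, the integrand is the derivative of
$(1-t^2)u(a+t\xi)$ with respect to $t$, and $L(u)=0$. By mollification,
\begin{equation}\label{6.4}
L=0\quad\hbox{on }H^1(\widetilde\Omega_n).
\end{equation}
On the other hand, $\Omega_\infty\cap Z$ does not meet $\{x_N=0\}$. For
$\varphi\in C_c^\infty(Z)$ equal to $1$ near $S$, the function
$\varphi\sgn x_N$ belongs to $H^1(\Omega_\infty)$, and its inner integral in
$L$ equals $-2$. Thus $L$ is represented in $H^1(\Omega_\infty)$ by some
$q\ne0$. We choose
$$
f=\sgn q\ \hbox{ in }\Omega_\infty,\qquad
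f=2\ \hbox{ in }D\setminus\Omega_\infty .
$$
Taking $v=q$ in (\ref{2.3}), we obtain
\begin{equation}\label{6.5}
L(y_{\Omega_\infty})=\int_{\Omega_\infty}|q|\,dx>0 .
\end{equation}

\emph{Step 4: the two limits.} The sets $\Omega_n$ and $\widetilde\Omega_n$
coincide with $\Omega_\infty$ on $\{d\ge2\ell_n\}$. Hence each weak $L^2$
cluster point of their states and gradients is a function in
$H^1(\Omega_\infty)$ together with its gradient, both extended by zero. The
convergence of the states is strong in $L^2(E)$, by Rellich's theorem.

Since $\Omega_n\subset\Omega_\infty$, every $v\in H^1(\Omega_\infty)$ is a
test function in $\Omega_n$. It follows that $y_{\Omega_n}$ tends to
$y_{\Omega_\infty}$. For the other sequence, we pass to a subsequence on which
$y_{\widetilde\Omega_n}$ tends to some $y^*$. Then
\begin{equation}\label{6.6}
-\Delta y^*+y^*=f\ \hbox{ in }\Omega_\infty,\quad
\int_{\Omega_\infty}(y^*-f)\,dx=0,\quad L(y^*)=0,\quad y^*\le1 .
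\end{equation}
The first two relations come from test functions in
$C_c^\infty(\Omega_\infty)$ and from the test function $1$. The third comes
from (\ref{6.4}). For the last one, we replace $f$ by $f\chi_{\Omega_\infty}$.
The new state is at most $1$, and it differs from $y_{\widetilde\Omega_n}$ in
$L^2$ by at most $2|\widetilde\Omega_n\setminus\Omega_\infty|^{1/2}\to0$.

By (\ref{6.5}), $y^*\ne y_{\Omega_\infty}$. Their difference is analytic in
the connected set $\Omega_\infty$, so it does not vanish identically in $E$.
This proves ii).

\emph{Step 5: nonexistence.} Take
$$
J(x,t)=(t-y^*(x))^2,\qquad j(x)=\dist(x,\Gamma).
$$
The function $y^*$ is continuous on $\overline E$, by interior regularity. On
$\partial\widetilde\Omega_n$ we have $j\le2\ell_n$, and
$m\,\Hm^{N-1}(\partial\widetilde\Omega_n)
\le\int_{\widetilde\Omega_n}\Delta\widetilde g_n\,dx\le C$. Hence
$F(\widetilde\Omega_n)\to0$.

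Suppose that $F(\Omega)=0$ for a set of finite perimeter with
$E\subset\Omega\subset D$. Then $\sigma_\Omega$ is concentrated on $\Gamma$,
so $\Omega$ is a union of components of $\R^N\setminus\Gamma$, up to a null
set. One of them is $\Omega_\infty$. Moreover $y_\Omega=y^*$ in $E$, and thus
in $\Omega_\infty$ by analyticity of the difference. The test function
$\chi_\Omega$ and (\ref{6.6}) give
$\int_{\Omega\setminus\Omega_\infty}(2-y_\Omega)\,dx=0$. As $y_\Omega\le2$, we
get $y_\Omega=2$ in $\Omega\setminus\Omega_\infty$.

Assume that $\Omega$ contains another component $U$. This is a bounded open
set and $\Hm^{N-1}(K)=0$, so there is a point of $\partial U$ outside $K$. A
small neighborhood of this point is divided by $\Gamma$ into two connected
parts, one in $U$ and one in $\Omega_\infty$. It is therefore contained in
$\Omega$, up to a null set, and $y_\Omega$ is of class $H^1$ there. This is
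impossible, since $y_\Omega=2$ on one part and $y_\Omega\le1$ on the other.
Thus $\Omega=\Omega_\infty$ and $y^*=y_{\Omega_\infty}$, contrary to
Step 4.\Endproof

\begin{remark}
By i) and iii), the problem has no solution in the family of all $C^1$ level
functions with the same $C^1$ bound and the same constant $m$. This is why
\cite[Corollary 3.1]{MT} needs a stronger hypothesis. Theorem \ref{t:plane}
provides one, with the best exponent. The example also shows that $H^1$ cannot
be replaced by $W^{1,p}$, $p<2$, for the transversal fields in Corollary
\ref{c:dense} and Theorem \ref{t:stab}.
\end{remark}

We end with three geometries allowed by an $H^2$ bound. The constructions are
local, and the level function is completed in a regular way elsewhere.

\medskip\noindent
\textbf{Example 1.} Let $N\ge3$ and let $g=x_N$ near a flat part of the
boundary. Take a smooth function $\phi$, equal to $z_N$ outside $B_{1/2}(0)$
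and with zero as a regular value, such that $\{\phi<0\}$ is a half-space with
one handle or one cavity. In disjoint balls $B_{r_i}(a_i)$ centered on the
flat part, replace $g$ by $r_i\phi((x-a_i)/r_i)$. The constant in (\ref{1.3})
and the $W^{1,\infty}$ bound do not depend on the balls, while
$\int|\nabla^2g|^2dx$ increases by $C\sum r_i^{N-2}$. So a single family
$\mathcal A_2(m,M)$ contains smooth domains with any number of handles and
cavities, as well as their limits with infinitely many.

\medskip\noindent
\textbf{Example 2.} Let $N\ge3$, $R=(|x'|^2+|x_N|^3)^{1/2}$ and
$g=(|x'|^2-x_N^3)/R$ near the origin. Then $|\nabla g|\le C$ and
$|\nabla^2g|\le C/R\in L^2_{loc}$. On the zero set, away from the origin,
$|\nabla_{x'}g|=\sqrt2$. Hence the outward cusp $|x'|<x_N^{3/2}$ is
admissible. A domain with such a cusp has no $H^1$ extension operator, since
it violates the measure density condition of \cite{HKT}.

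\medskip\noindent
\textbf{Example 3.} Let $N=2$, $\vartheta=\log\log(1/|x|)$ and
$g=x_2\cos\vartheta-x_1\sin\vartheta$ near the origin. Then
$|\nabla^2g|\le C/(|x|\log(1/|x|))\in L^2_{loc}$, and $|\nabla g|\ge1$ on the
zero set away from the origin. The boundary is a double spiral that winds
infinitely often. Thus, even in the plane, an admissible boundary need not be
locally a graph.

\begin{thebibliography}{99}

\bibitem{ACMM}
L. Ambrosio, V. Caselles, S. Masnou, J.-M. Morel,
Connected components of sets of finite perimeter and applications to image
processing, J. Eur. Math. Soc. 3 (2001) 39--92.

\bibitem{AFP}
L. Ambrosio, N. Fusco, D. Pallara,
Functions of Bounded Variation and Free Discontinuity Problems,
Oxford University Press, 2000.

\bibitem{AP}
L. Ambrosio, E. Paolini,
Partial regularity for quasi minimizers of perimeter,
Ricerche Mat. 48 (1999), suppl., 167--186.

\bibitem{BDS}
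A.Kh. Balci, L. Diening, M. Surnachev,
New examples on Lavrentiev gap using fractals,
Calc. Var. Partial Differential Equations 59 (2020), no. 180.

\bibitem{Be}
L. Betz,
Approximation of shape optimization problems with non-smooth PDE constraints,
arXiv:2406.15146.

\bibitem{BB}
D. Bucur, G. Buttazzo,
Variational Methods in Shape Optimization Problems, Birkh\"auser, Boston, 2005.

\bibitem{BV}
D. Bucur, N. Varchon,
Boundary variation for a Neumann problem,
Ann. Scuola Norm. Sup. Pisa Cl. Sci. 29 (2000) 807--821.

\bibitem{CD}
A. Chambolle, F. Doveri,
Continuity of Neumann linear elliptic problems on varying two-dimensional
bounded open sets, Comm. Partial Differential Equations 22 (1997) 811--840.

\bibitem{Ch}
D. Chenais,
On the existence of a solution in a domain identification problem,
J. Math. Anal. Appl. 52 (1975) 189--219.

\bibitem{FMM}
I. Fonseca, J. Mal\'y, G. Mingione,
Scalar minimizers with fractal singular sets,
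Arch. Ration. Mech. Anal. 172 (2004) 295--307.

\bibitem{FR}
M. Fornoni, L. Rondi,
Mosco convergence of Sobolev spaces and Sobolev inequalities for nonsmooth
domains, arXiv:2203.04004.

\bibitem{Gi}
A. Giacomini,
A stability result for Neumann problems in dimension $N\ge3$,
arXiv:math/0205075.

\bibitem{Ha}
P. Haj{\l}asz,
Sobolev spaces on an arbitrary metric space,
Potential Anal. 5 (1996) 403--415.

\bibitem{HKT}
P. Haj{\l}asz, P. Koskela, H. Tuominen,
Sobolev embeddings, extensions and measure density condition,
J. Funct. Anal. 254 (2008) 1217--1234.

\bibitem{HP}
A. Henrot, M. Pierre,
Variation et optimisation de formes. Une analyse g\'eom\'etrique,
Springer, 2005.

\bibitem{HRT}
M. Hinz, A. Rozanova-Pierrat, A. Teplyaev,
Boundary value problems on non-Lipschitz uniform domains: stability,
compactness and the existence of optimal shapes, arXiv:2111.01280.

\bibitem{HMT}
S. Hofmann, M. Mitrea, M. Taylor,
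Geometric and transformational properties of Lipschitz domains,
Semmes--Kenig--Toro domains, and other classes of finite perimeter domains,
J. Geom. Anal. 17 (2007) 593--647.

\bibitem{LNT}
W.B. Liu, P. Neittaanm\"aki, D. Tiba,
Existence for shape optimization problems in arbitrary dimension,
SIAM J. Control Optim. 41 (2003) 1440--1454.

\bibitem{Mu}
F. Murat,
The Neumann sieve, in: Nonlinear Variational Problems,
Res. Notes in Math. 127, Pitman, Boston, 1985, 24--32.

\bibitem{MT}
C.M. Murea, D. Tiba,
Periodic Hamiltonian systems in shape optimization problems with Neumann
boundary conditions, arXiv:2006.09098. (Our references are to the arXiv text.)

\bibitem{Pi}
O. Pironneau,
Optimal Shape Design for Elliptic Systems, Springer, 1984.

\bibitem{T}
D. Tiba,
A penalization approach in shape optimization,
Atti Accad. Peloritana Pericolanti Cl. Sci. Fis. Mat. Natur. 96 (2018),
no. 1, A8.

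\end{thebibliography}
\end{document}
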